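# A Short Proof of LP Dominance for the Set-Covering Formulation of the *p*-Center Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *p*-center problem asks for at most $p$ facilities that minimize the largest distance from a client to its nearest open facility. Elloumi, Labbé, and Pochet (2004) proved that the LP bound of their set-covering formulation is never smaller than that of the classical assignment formulation. We give a short, self-contained proof of this theorem for arbitrary distance matrices. The idea is that a minimal fractional solution of one client's covering constraints has total weight one, and is therefore already an assignment of that client. The proof needs no critical radius, no case distinction, and no formula for the assignment variables.

*Key words:* facility location; *p*-center; set covering; LP relaxation

## 1. Introduction

Consider clients $C_1,\dots,C_N$, candidate facilities $F_1,\dots,F_M$, and an integer $p\ge 1$, and write $d_{ij}$ for the distance between $C_i$ and $F_j$. In the *p*-center problem, one looks for a nonempty set $S\subseteq\{1,\dots,M\}$ with $|S|\le p$ whose radius
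$$\max_{i=1,\dots,N}\ \min_{j\in S} d_{ij}$$
is as small as possible. The problem is NP-hard; see Kariv and Hakimi (1979).

The classical formulation $(PC)$ uses assignment variables; see Daskin (1995). Elloumi et al. (2004) introduce a formulation $(PC-SC)$ that uses covering constraints instead. Their Theorem 1 states that its LP bound is at least that of $(PC)$. Calik and Tansel (2013) and Ales and Elloumi (2018) give other formulations with the same LP bound as $(PC-SC)$, so the theorem applies to these as well.

To prove the theorem, Elloumi et al. build a fractional assignment for each client by using up the nearest facilities first, and then compute its cost. The closest later work is that of Gaar and Sinnl (2022), who use the same kind of assignment to project the relaxation of $(PC)$ onto the location and radius variables. The theorem can also be deduced from their result. For min-sum objectives, covering formulations of this type go back to Cornuéjols et al. (1980); see also Duran-Mateluna et al. (2023).

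In this paper we prove the theorem without describing the assignment. For each client, we decrease the location vector as far as that client's covering constraints permit. What remains is an assignment, and it satisfies the covering constraints by definition. A weighted sum of these constraints then bounds its cost. This last step uses the standard expansion of a distance into consecutive increments, which underlies the formulations of Cornuéjols et al. and Elloumi et al. Passing to a minimal cover is also a familiar device in set covering. Our contribution is to use it in place of the explicit construction, which we have not seen done for this theorem.

In §2 we recall the two formulations and give the proof. In §3 we compare it with earlier arguments, and §4 concludes.

## 2. The Formulations $(PC)$ and $(PC-SC)$ and Their LP Bounds

The $d_{ij}$ may be any real numbers. In both formulations, $y_j$ indicates whether $F_j$ is open. In the first one, $x_{ij}$ indicates whether $C_i$ is served by $F_j$, and $r$ bounds the radius.

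**Formulation $(PC)$**

$$\min\ r \tag{1}$$

subject to

$$\sum_{j=1}^M y_j\le p \tag{2}$$

$$\sum_{j=1}^M x_{ij}=1\qquad i=1,\dots,N \tag{3}$$

$$x_{ij}\le y_j\qquad i=1,\dots,N;\ j=1,\dots,M \tag{4}$$

$$\sum_{j=1}^M d_{ij}x_{ij}\le r\qquad i=1,\dots,N \tag{5}$$

$$x_{ij},\,y_j\in\{0,1\}\qquad i=1,\dots,N;\ j=1,\dots,M. \tag{6}$$

Denote the distinct entries of the distance matrix by $D^0<D^1<\dots<D^K$. In the second formulation, $z^k$ is forced to be 1 when some client has no open facility at distance less than $D^k$.

**Formulation $(PC-SC)$** (Elloumi et al. 2004)

$$\min\ D^0+\sum_{k=1}^K (D^k-D^{k-1})\,z^k \tag{7}$$

subject to

$$\sum_{j=1}^M y_j\ge 1 \tag{8}$$

$$\sum_{j=1}^M y_j\le p \tag{9}$$

$$z^k+\sum_{j:\,d_{ij}<D^k} y_j\ge 1\qquad i=1,\dots,N;\ k=1,\dots,K \tag{10}$$

$$z^k\in\{0,1\}\qquad k=1,\dots,K \tag{11}$$

$$y_j\in\{0,1\}\qquad j=1,\dots,M. \tag{12}$$

Replacing $\{0,1\}$ by $[0,1]$ gives the relaxations $(LPC)$ and $(LPC-SC)$. Both are feasible and bounded below by $D^0$, so they attain their optimal values $v(LPC)$ and $v(LPC-SC)$.

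**Theorem 1** (Elloumi et al. 2004). *If $(y,z)$ is feasible for $(LPC-SC)$ and has objective value $R$, then there is an $x$ such that $(x,y,R)$ is feasible for $(LPC)$. In particular,*
$$v(LPC-SC)\ge v(LPC).$$

**Proof.** Constraint (2) is (9), and the remaining constraints can be treated one client at a time. Fix $i$. Among the vectors $u$ with $0\le u\le y$ and

$$\sum_{j=1}^M u_j\ge 1,\qquad z^k+\sum_{j:\,d_{ij}<D^k}u_j\ge 1\quad (k=1,\dots,K), \tag{13}$$

choose one with the smallest total $\sum_j u_j$. This is possible because these vectors form a compact set, which contains $y$.

Let $F_\ell$ be a facility farthest from $C_i$ among those with $u_\ell>0$. Any sum in (13) that contains $u_\ell$ contains every positive component of $u$. If the total exceeded 1, then all the inequalities of (13) involving $u_\ell$ would be strict, as $z^k\ge0$, and we could decrease $u_\ell$. Hence the total is 1.

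Thus the values $x_{ij}=u_j\in[0,1]$ satisfy (3) and (4), and (13) becomes

$$\sum_{j:\,d_{ij}\ge D^k}x_{ij}\le z^k\qquad k=1,\dots,K. \tag{14}$$

Since $d_{ij}=D^0+\sum_{k\ge1:\,D^k\le d_{ij}}(D^k-D^{k-1})$, it follows from (3) and (14) that

$$\sum_{j=1}^M d_{ij}x_{ij}=D^0+\sum_{k=1}^K(D^k-D^{k-1})\sum_{j:\,d_{ij}\ge D^k}x_{ij}\le R,$$

which is (5). □

For completeness, we check that the inequality between the two bounds can be strict.

**Example 1** (Elloumi et al. 2004). Let $N=M=3$ and $p=2$, and take the symmetric distances $d_{ii}=0$, $d_{23}=1$, and $d_{12}=d_{13}=2$. Objective (7) is then $z^1+z^2$. Constraints (10) include
$$z^2+y_1\ge1,\qquad z^1+y_2\ge1,\qquad z^1+y_3\ge1.$$
Adding them and using (9) gives $2z^1+z^2\ge1$, so $v(LPC-SC)\ge\frac12$.

In $(LPC)$, take $y=(\frac45,\frac35,\frac35)$, $x_{ii}=y_i$, $x_{13}=\frac15$, $x_{23}=x_{32}=\frac25$, and all other $x_{ij}=0$. This is feasible with $r=\frac25$, so $v(LPC)\le\frac25<\frac12$. □

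The proof of Theorem 1 also shows where the classical formulation loses strength.

**Observation 1.** A point $(y,z)\in[0,1]^{M+K}$ is feasible for $(LPC-SC)$ if and only if it satisfies (2) and there is an $x\ge0$ satisfying (3), (4), and (14) for every client. Necessity was shown above. Conversely, (3) and (4) imply (8), and together with (14) they give
$$z^k+\sum_{j:\,d_{ij}<D^k}y_j\ \ge\ \sum_{j=1}^M x_{ij}=1,$$
which is (10). So $(LPC-SC)$ imposes all $K$ inequalities (14) on each client's assignment. With $r$ equal to (7), constraint (5) retains only one weighted sum of them. □

## 3. Comparison with Earlier Arguments

The proof of Elloumi et al. (2004) partitions the facilities by their distance from the client. It then distinguishes two cases, according to whether the facilities at distance $D^0$ have total $y$-weight at least one. If they do not, it locates the critical radius at which the accumulated weight reaches one. In each case, an auxiliary linear system shares the remaining demand among tied facilities, and $x$ is defined piecewise. The two cases return in the cost estimate, where the objective is truncated at the critical radius, summed by parts, and matched with the pieces of $x$.

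Gaar and Sinnl (2022, Theorem 1) take (2) with equality. They show that eliminating $x$ from $(LPC)$ replaces (3)–(5) by
$$r\ \ge\ d_{ij}-\sum_{h:\,d_{ih}<d_{ij}}(d_{ij}-d_{ih})\,y_h\qquad\text{for all } i,j.$$
With $r$ equal to (7), these inequalities follow from $z\ge0$ and weighted sums of (10), which gives a second route to the dominance result. On this route the work lies in the projection theorem. Its proof again locates the critical radius, defines $x$ by a three-part formula with proportional sharing among ties, and verifies the feasibility and cost of that formula. In the min-sum setting, Duran-Mateluna et al. (2023) likewise evaluate a client's covering subproblem through a critical index and two cases.

The proof in §2 dispenses with the critical radius, and hence with the boundary case, the treatment of ties, the piecewise formula, and the truncation. The nearest-first assignment is one possible choice of $u$, but we never need to identify it. The bounds $0\le u\le y$ and the covering inequalities hold by the choice of $u$. The only property left to check is $\sum_j u_j=1$, and this follows by decreasing a single coordinate. No LP duality or projection theorem is used.

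## 4. Conclusion

We have derived the dominance theorem of Elloumi, Labbé, and Pochet, in its full generality, from two facts. First, the covering sets of a client are nested, so a minimal fractional cover is an assignment. Second, the cost of an assignment is $D^0$ plus a positively weighted sum of the fractions served at distance at least $D^k$, and the variables $z^k$ bound these fractions.

## References

Ales, Z., S. Elloumi. 2018. Compact MILP formulations for the *p*-center problem. *Combinatorial Optimization: 5th International Symposium, ISCO 2018*. Springer. arXiv:2302.04591.

Calik, H., B. C. Tansel. 2013. Double bound method for solving the *p*-center location problem. *Comput. Oper. Res.* **40** 2991–2999.

Cornuéjols, G., G. L. Nemhauser, L. A. Wolsey. 1980. A canonical representation of simple plant location problems and its applications. *SIAM J. Algebraic Discrete Methods* **1** 261–272.

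Daskin, M. 1995. *Network and Discrete Location*. Wiley, New York.

Duran-Mateluna, C., Z. Ales, S. Elloumi. 2023. An efficient Benders decomposition for the *p*-median problem. *Eur. J. Oper. Res.* **308** 84–96. arXiv:2111.13405.

Elloumi, S., M. Labbé, Y. Pochet. 2004. A new formulation and resolution method for the *p*-center problem. *INFORMS J. Comput.* **16** 84–94.

Gaar, E., M. Sinnl. 2022. A scaleable projection-based branch-and-cut algorithm for the *p*-center problem. *Eur. J. Oper. Res.* **303** 78–98. arXiv:2108.07045.

Kariv, O., S. L. Hakimi. 1979. An algorithmic approach to network location problems. I: The *p*-centers. *SIAM J. Appl. Math.* **37** 513–538.
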